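\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usepackage{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A note on reducing satisfiability to picker routing\\ in multi-block warehouses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
The Picker Routing Problem (PRP) asks for a shortest tour through given storage locations of a warehouse. Prunet, Absi and Cattaruzza showed that it is strongly NP-hard when the number of blocks is part of the input, by appealing to the hardness of finding Hamiltonian cycles in grid graphs. This note gives a short proof of their theorem in which the only hardness result assumed is that of satisfiability. The proof uses the parity of degrees, the pigeonhole principle and an averaging argument. It needs no planar source problem and no graph drawing algorithm.
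\end{abstract}

\section{Introduction}

In a manual warehouse, a picker leaves a depot, collects a list of products from the shelves and walks back. Minimizing the length of this walk is the Picker Routing Problem (PRP), a central problem of warehouse management since the work of \citet{ratliff}; see \citet{masae} for a survey. This note concerns conventional warehouses, where evenly spaced parallel aisles are cut into identical blocks by cross aisles.

\citet{prunet} proved that the PRP in such warehouses is strongly NP-hard when the number of blocks is part of the input. Their reduction identifies the vertices of a grid graph with storage locations. This step is brief because the difficulty lies in the theorem it invokes, the NP-completeness of Hamiltonicity in grid graphs \citep{itai}. To check the whole argument, a reader must go through the hardness of Hamiltonicity in planar graphs of bounded degree, its bipartite version, a parity-preserving embedding into the grid, and the simulation of vertices and edges by pieces of grid.

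Our contribution is to replace this whole chain by two elementary lemmas that start from an arbitrary formula in conjunctive normal form. Both constructions are explicit, and neither requires listing the ways in which a tour can cross a gadget. Hardness is obtained for the same restricted layout as in \citet{prunet}. Section~\ref{sec:def} fixes the notation, Section~\ref{sec:lit} discusses earlier proofs and the ideas we borrow, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:related} draws some consequences and Section~\ref{sec:end} concludes.

\section{Problem definition}\label{sec:def}

We follow the notation of \citet{prunet}. A warehouse has $K$ blocks, each made of $A$ aisles with $L$ locations per aisle. Consecutive locations, aisles and blocks are separated by $D^{loc}$, $D^{aisle}$ and $D^{block}$, respectively. The depot lies in the first cross aisle, at distance $D^{depot}$ from the entrance of a specified aisle. Given these data and a set $\mathcal{V}$ of locations, the PRP asks for a shortest tour through $\mathcal{V}$ and the depot, each leg being measured by the shortest walking distance. The decision version asks for a tour of length at most $t$. The problem is \emph{strongly} NP-hard if this version is NP-hard even with all numbers written in unary.

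The instances of \citet{prunet} and ours both use the \emph{unit layout}
\[
L=1,\qquad D^{loc}=D^{depot}=0,\qquad D^{aisle}=D^{block}=1 .
\]
Here the location of aisle $x$ in block $y$ can be identified with the point $(x,y)$, and the walking distance is the Manhattan distance $|x-x'|+|y-y'|$. The depot is at distance $0$ from the location of its aisle in block $1$.

We also need an auxiliary problem. The \emph{grid} is the graph on $\mathbb{Z}^2$ that joins points at distance $1$. Let $R=(e_1,\dots,e_q)$ be a list of grid edges, with repetitions allowed, which we also view as a multigraph. A closed walk in the grid \emph{covers} $R$ if it traverses every edge at least as many times as that edge is listed. Given $R$ and an integer $B$ with $2\le q<B$, the Grid Postman Problem (GPP) asks whether some closed walk of length at most $B$ covers $R$. All numbers in a GPP instance, including coordinates, are written in unary.

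\section{Previous complexity results}\label{sec:lit}

The results in this section give context and attribution. None of them is assumed in our proof.

\paragraph{Results on picker routing.}
Dynamic programming solves the PRP in polynomial time for one block \citep{ratliff}, two blocks \citep{roodbergen}, and any fixed number of blocks \citep{pansart}. \citet{celik} proved NP-hardness when the spacings are allowed to vary within the warehouse, and \citet{prunet} settled the evenly spaced case.

\paragraph{Results on Hamiltonian cycles in grid graphs.}
\citet{demaine} gave a short derivation of the theorem of \citet{itai}, even for maximum degree three, from a problem called tree-residue vertex-breaking. They derive the hardness of that problem from Hamiltonicity in planar digraphs of bounded degree \citep{plesnik}, and they place their gadgets with a graph drawing algorithm. This route therefore also rests on a planar hardness theorem.

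\paragraph{Results on traveling salesman and postman problems.}
The Traveling Salesman Problem (TSP) in the plane with Manhattan distances was proved NP-hard by \citet{ggj} and \citet{papadimitriou}, through geometric gadgets for exact cover problems. Papadimitriou's construction is the closest ancestor of our Lemma~\ref{lem:sat}. We take from it the idea of parallel rows with two states each, separated by objects that one of the two adjacent rows must collect. In our version the two states are the two perfect matchings of an even cycle, and they are enforced by the classical parity argument for postman tours \citep{edmonds}.

For the general metric TSP, \citet{lampis} uses forced edges from a central vertex to prescribe odd degrees, and Eulerian pieces of forced edges to represent clauses. We use both devices. He forces an edge by subdividing it finely, a transformation that \citet{li} state explicitly for the rural postman problem. Lemma~\ref{lem:points} adapts it to the grid, where a walk may leave a subdivided edge at any point. To do so it averages over shifted grids, a technique familiar from geometric approximation \citep{hochbaum}.

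\section{Complexity of the PRP in conventional warehouses}\label{sec:main}

We prove the following statement.

\begin{theorem}[\citealp{prunet}]\label{thm:main}
The PRP, with the number of blocks as part of the input, is strongly NP-hard. This holds already for the unit layout.
\end{theorem}

Our starting point is SAT, the NP-complete problem of deciding whether a formula in conjunctive normal form is satisfiable \citep{cook,karp}. We also use two textbook facts about multigraphs. A connected multigraph with even degrees has an Euler tour. A multigraph with $2k$ vertices of odd degree contains $k$ edge-disjoint paths that join these vertices in pairs.

The first lemma encodes a formula by required edges, and the second replaces required edges by required points.

\begin{lemma}\label{lem:sat}
SAT reduces to the GPP in polynomial time.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
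Consider a formula with $n\ge1$ variables and clauses $C_1,\dots,C_m$, $m\ge1$. Number the literals $\ell_1,\dots,\ell_{2n}$ so that $\ell_{2i}$ is the negation of $\ell_{2i-1}$.

Throughout this proof we use the diagonal coordinates $(u,v)=(x+y,x-y)$. A step in the grid is then $(\pm1,\pm1)$, and the distance is $\max(|u-u'|,|v-v'|)$. For integers $k$ and $h$, the \emph{site} $[k,h]$, in \emph{column} $k$, is the vertex $(u,v)=(4k,4h)$. Distinct sites are at distance at least $4$. We call them \emph{neighbors} when equality holds, that is, when both indices differ by at most $1$. Figure~\ref{fig} shows the construction.

\medskip\noindent\emph{Variables.}
For $1\le r\le 2n$, \emph{row} $r$ consists of the sites $[k,2r]$ with $1\le k\le 4m+1$. The set $T$ of \emph{terminals} consists of all rows and of the sites $[0,4i-1]$ and $[4m+2,4i-1]$ for $1\le i\le n$. These last two sites close rows $2i-1$ and $2i$ into a cycle, and the neighbor graph on $T$ is the disjoint union of these $n$ even cycles.

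Each cycle has two perfect matchings. In each of them, one row has its columns paired as $\{1,2\},\{3,4\},\dots$ and the other as $\{2,3\},\{4,5\},\dots$. Changing the matching exchanges the roles of the two rows. Declare $\ell_r$ true if row $r$ is of the first kind. Perfect matchings of the neighbor graph on $T$ then correspond bijectively to truth assignments, and for every $1\le j\le m$,
\begin{equation}\label{eq:true}
\ell_r\text{ is true}\iff [4j-2,2r]\text{ and }[4j-1,2r]\text{ are not matched to each other.}
\end{equation}

\noindent\emph{Clauses.}
The \emph{cross} with center $(u,v)$ is the union of the four two-edge paths from $(u,v)$ to the \emph{tips} $(u\pm2,v\pm2)$. Clause $C_j$ receives $2n+1$ crosses $X_{j,0},\dots,X_{j,2n}$, which alternate with the $2n$ rows. The center of $X_{j,r}$ is the site $[c_{j,r},2r+1]$, where the columns $c_{j,r}\in\{4j-2,4j-1\}$ are determined by $c_{j,0}=4j-2$ and
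\begin{equation}\label{eq:in}
\ell_r\in C_j\iff c_{j,r}\ne c_{j,r-1}.
\end{equation}
Any two centers are at distance at least $8$, so the crosses are pairwise disjoint.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.72]
\foreach \k/\h in {2/1,3/3,3/5,2/7,2/9,6/1,6/3,7/5,7/7,6/9}{
  \draw[red,line width=1.8pt] (\k-0.5,\h-0.5)--(\k+0.5,\h+0.5);
  \draw[red,line width=1.8pt] (\k-0.5,\h+0.5)--(\k+0.5,\h-0.5);}
\foreach \k/\h in {3/2,2/4,2/6,1/8,5/8}
  \draw[blue,thick] (\k,\h)--++(0.5,0.5)--++(0.5,-0.5);
\foreach \k/\h in {1/2,5/2,6/4,6/6,7/8}
  \draw[blue,thick] (\k,\h)--++(0.5,-0.5)--++(0.5,0.5);
\foreach \k/\h in {7/2,4/4,8/4,4/6,8/6,3/8}
  \draw[blue,thick] (\k,\h)--++(0.25,0.25)--++(0.25,-0.25)--++(0.25,0.25)--++(0.25,-0.25);
\draw[blue,thick] (9,2)--(10,3) (0,3)--(1,4) (0,7)--(1,6) (9,8)--(10,7);
\foreach \h in {2,4,6,8}{\foreach \k in {1,...,9}{\fill (\k,\h) circle (2.8pt);}}
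\foreach \k/\h in {0/3,10/3,0/7,10/7}{\fill (\k,\h) circle (2.8pt);}
\foreach \r in {1,...,4}{\node at (-1,2*\r) {$\ell_{\r}$};}
\foreach \k in {0,...,10}{\node at (\k,-0.1) {\scriptsize $\k$};}
\node at (2.5,10.1) {$C_1$};
\node at (6.5,10.1) {$C_2$};
\end{tikzpicture}
\caption{Terminals (dots) and crosses (thick, red) for $C_1=\ell_1\vee\ell_3$ and $C_2=\ell_2\vee\ell_4$, in diagonal coordinates. The links (thin, blue) make $\ell_1$ and $\ell_4$ true. The required paths from the origin to the terminals are not drawn.}
\label{fig}
\end{figure}

\medskip\noindent\emph{The instance.}
Join the origin to each terminal by a path of length $O(n+m)$ inside the union of the strips $|u|\le1$, $|u-(16m+8)|\le1$ and $|v-8r|\le1$ for $1\le r\le 2n$. These strips avoid the crosses, since $X_{j,r}$ lies in $6\le u\le16m-2$, $8r+2\le v\le8r+6$. Let $R$ list the edges of all these paths, with multiplicity, and every edge of every cross twice. Put $B=|R|+2|T|$. This takes polynomial time, even in unary.

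As $|T|$ is even, the vertices of odd degree in $R$ are exactly the terminals. The components of $R$ are the crosses and one further component, which contains $T$.

Call a path of length $4$ between two terminals a \emph{link}. Links have two properties.
\begin{itemize}
\item[(a)] \emph{A link meets at most one cross.} Every terminal is at distance at least $4$ from every center, hence at least $2$ from every cross. So only the middle vertex of a link can lie on a cross.
\item[(b)] \emph{Two neighboring terminals can be joined by a link that meets $X_{j,r}$ if and only if both lie in row $r$ or both in row $r+1$, and one of them is in column $c_{j,r}$.} If they are so placed, some tip of $X_{j,r}$ is at distance $2$ from both. Conversely, the middle vertex of such a link is within distance $2$ of the center, so both ends are neighbors of the center. They therefore lie in rows $r$ or $r+1$ and in columns $c_{j,r}-1$, $c_{j,r}$ or $c_{j,r}+1$. Being neighbors of each other, they occupy consecutive columns of one row.
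\end{itemize}

\noindent\emph{From a walk to an assignment.}
Let a closed walk of length at most $B$ cover $R$, and remove $R$ from its multiset of edges. At most $2|T|$ edges remain, and the vertices of odd degree in the remainder are the terminals. The remainder thus contains $|T|/2$ edge-disjoint paths that pair up the terminals. Each has at least $4$ edges, so they are all links and no other edge remains. Their ends form a perfect matching of the neighbor graph, which gives a truth assignment.

Fix a clause $C_j$. The walk is connected, so each of the $2n+1$ crosses of $C_j$ meets a link. Choose one for each cross. These links are distinct by (a), and each has both ends in one row by (b). There are only $2n$ rows, so two of the links have their ends in the same row $r$. By (b), their crosses are $X_{j,r-1}$ and $X_{j,r}$, and they have the ends $[c_{j,r-1},2r]$ and $[c_{j,r},2r]$, respectively. These two terminals belong to different pairs of the matching. Hence they are distinct, so $\ell_r\in C_j$ by \eqref{eq:in}, and they are not matched to each other, so $\ell_r$ is true by \eqref{eq:true}. Every clause is therefore satisfied.

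\medskip\noindent\emph{From an assignment to a walk.}
Take the perfect matching of a satisfying assignment. For each clause $C_j$, choose a true literal $\ell_s\in C_j$. Assign $X_{j,r}$ to the matched pair that contains column $c_{j,r}$ of row $r+1$ if $r<s$, and of row $r$ if $r\ge s$. Each such pair lies in a single row, within columns $4j-3,\dots,4j$, so different clauses use different pairs. Only row $s$ receives two crosses of $C_j$, and they go to different pairs by \eqref{eq:true} and \eqref{eq:in}.

No pair has received more than one cross. By (b), we can join every matched pair by a link that meets its cross, if it has one. Adding these links to $R$ gives a connected multigraph with even degrees and $B$ edges. An Euler tour of it is the desired walk.
\end{proof}

\begin{lemma}\label{lem:points}
From a GPP instance $(R,B)$ one can compute in polynomial time a finite set $P\subset\mathbb{Z}^2$ and an integer $t$, both in unary, such that $(R,B)$ is a YES instance if and only if $P$ has a tour of Manhattan length at most $t$.
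\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:points}]
We return to the ordinary coordinates, magnify the grid, and give each entry of $R=(e_1,\dots,e_q)$ its own segment of points. Set
\[
M=8B^2,\qquad N=M^2,\qquad t=BN+B^2M=BM(M+B).
\]
Write $e_s=\{p_s,p_s+d_s\}$, where $d_s$ is one of the vectors $(1,0)$ and $(0,1)$, and let $d'_s$ be the other one. \emph{Segment} $s$ consists of the points
\[
\sigma_s(i)=Np_s+i\,d_s+sM\,d'_s,\qquad i=BM,\dots,N.
\]
Let $P$ be the union of the $q$ segments. Its size and all numbers involved are polynomially bounded.

Points of different segments are at distance at least $M$. Indeed, modulo $N$, the constant coordinate of segment $s$ equals $sM\in[M,(B-1)M]$, while the same coordinate on another segment $s'$ equals $s'M$ or lies in $[BM,N]$.

\medskip\noindent\emph{From a walk to a tour.}
Magnify by $N$ a covering walk of length at most $B$. For each $s$, replace a separate traversal of $e_s$ by a detour that moves $sM$ in direction $d'_s$, runs parallel to the magnified edge, and moves back. The new walk visits all of $P$, and its length is at most $BN+q(q+1)M\le t$. Shortcutting it gives a tour.

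\medskip\noindent\emph{From a tour to a walk.}
Given a tour of length at most $t$, join its consecutive points by shortest paths to obtain a closed walk $W$ in the grid. The tour changes segment at most $t/M$ times, so it splits into at most $t/M$ \emph{runs} of consecutive points on one segment. During a run, $W$ stays on that segment and sweeps an interval of it.

If $W$ misses the edge $\{\sigma_s(i),\sigma_s(i+1)\}$, then $\sigma_s(i+1)$ is the point of smallest index in its run. So $W$ misses at most $t/M$ such edges in total. Call $\theta\in\{BM,\dots,N-1\}$ \emph{good} if $W$ traverses $\{\sigma_s(\theta),\sigma_s(\theta+1)\}$ for every $s$. The number of good values is at least
\[
N-BM-t/M=M^2-2BM-B^2\ge M(M-3B)>0.
\]

For each good $\theta$, apply to $W$ the rounding map
\[
(x,y)\longmapsto\left(\left\lceil\frac{x-\theta}{N}\right\rceil,\left\lceil\frac{y-\theta}{N}\right\rceil\right).
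\]
A step in which a coordinate moves between $z$ and $z+1$ becomes a grid step if $z\equiv\theta\pmod N$, and collapses to a point otherwise. The image of $W$ is thus a closed walk $W_\theta$. Since $sM\le\theta<N$, the map sends $\sigma_s(\theta)$ to $p_s$ and $\sigma_s(\theta+1)$ to $p_s+d_s$. The segments are disjoint, so $W_\theta$ traverses $e_1,\dots,e_q$ in $q$ different steps, and it covers $R$.

Each step of $W$ survives for at most one $\theta$, so the lengths of the walks $W_\theta$ add up to at most $t$. One of them therefore has length at most
\[
\frac{t}{M(M-3B)}=B+\frac{4B^2}{M-3B}<B+1 .
\]
This length is an integer, so it is at most $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a formula, compute $P$ and $t$ by Lemmas~\ref{lem:sat} and~\ref{lem:points}. Translate $P$ so that the minimum of each coordinate is $1$. Take the unit layout in which $A$ and $K$ are the largest $x$- and $y$-coordinates in $P$, and let $\mathcal{V}=P$. Place the depot in front of the aisle of a point of $P$ with $y=1$. It is at distance $0$ from that point, so it does not affect the optimal tour length. The PRP instance thus has a tour of length at most $t$ if and only if the formula is satisfiable. It is built in polynomial time with all numbers in unary, which proves strong NP-hardness.
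\end{proof}

The reason no planarity assumption is needed can be seen in Figure~\ref{fig}. Every clause passes through every row. A row whose literal is absent from the clause can collect the cross above it or the cross below it, but not both, whatever its truth value. Clauses and variables therefore cross each other without a dedicated gadget.

\section{Complexity results for related problems}\label{sec:related}

\paragraph{Warehouses with prescribed dimensions.}
The unit layout shrinks each aisle of a block to a point, but hardness does not depend on this. Consider instead a warehouse whose aisles are vertical lines $\alpha$ apart and whose cross aisles are horizontal lines $\beta$ apart. Each aisle of a block has $L$ locations at fixed positions, and the depot is at the entrance of a specified aisle of the first block.

\begin{corollary}
For all fixed positive integers $\alpha$, $\beta$ and $L$, the PRP in these warehouses is strongly NP-hard when the numbers of aisles and blocks are part of the input.
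\end{corollary}

\begin{proof}
Take $P$ and $t$ as in the proof of Theorem~\ref{thm:main}, and let $\tau$ be the optimal Manhattan tour length of $P$. Put $\nu=|P|+1$ and $Q=4\nu+1$. Represent $(x,y)\in P$ by a location in aisle $1+Q\beta(x-1)$ of block $1+Q\alpha(y-1)$. This location is within walking distance $\beta$ of the intersection at position $Q\alpha\beta\,(x-1,y-1)$. Put the depot at one of these intersections with $y=1$.

Walking distances between intersections are Manhattan distances, and a tour has $\nu$ legs. The PRP optimum therefore differs from $Q\alpha\beta\tau$ by at most $2\beta\nu$. As $Q\alpha\beta>4\beta\nu$ and $\tau$ is an integer, this optimum is at most $Q\alpha\beta t+2\beta\nu$ if and only if $\tau\le t$. All numbers remain polynomially bounded.
\end{proof}

\paragraph{The rectilinear TSP.}
Lemmas~\ref{lem:sat} and~\ref{lem:points} do not mention warehouses, so together they also reprove a classical result.

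\begin{corollary}[\citealp{ggj,papadimitriou}]
The TSP on points of $\mathbb{Z}^2$ with Manhattan distances is strongly NP-hard.
\end{corollary}

\paragraph{Order batching and prize collecting.}
\citet{prunet} deduce the strong NP-hardness, in multi-block warehouses, of the prize-collecting PRP and of order batching with at most two orders per batch. They use only the statement of Theorem~\ref{thm:main}, so these results no longer depend on grid graph Hamiltonicity either.

\section{Conclusion}\label{sec:end}

We have derived the strong NP-hardness of picker routing with an unbounded number of blocks from SAT alone. Degree parity makes a short walk choose a truth assignment, the pigeonhole principle finds a true literal in each clause, and averaging carries the result from required edges to required locations. The polynomials in the reduction are large, as we chose the parameters to keep the verification short.

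\end{document}
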